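# A Bayesian Estimator of Mutual Information for All Information Stable Ergodic Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given one trajectory of a stationary ergodic pair of processes with values in standard Borel spaces, we wish to estimate their mutual information rate. The Bayesian estimator of (Suzuki 2012) is consistent for i.i.d. examples under density and entropy conditions. We modify it by learning its supporting measures from the data. The new estimator converges to the rate whenever the normalized information density of the unknown source does, and in the same mode: almost surely, in probability, or, for a finite rate, in the mean. In particular, it is strongly consistent for every i.i.d. pair, and for every ergodic pair in which one of the two processes has finite information between its present and its past. We also prove that no estimator is consistent in probability for all ergodic pairs, and that none is strongly consistent for all pairs that are stable in the mean. When all pairs are almost surely stable with finite rates, the resulting Chow-Liu algorithm eventually outputs an optimal forest.

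## 1 Introduction

The Chow-Liu algorithm (Chow and Liu 1968) summarizes the dependence among many variables by a forest whose edges carry the largest total mutual information. To run it on data, we need an estimator of mutual information. Real attributes may be discrete, continuous or neither, and they are often recorded over time, so that successive examples are dependent.

(Suzuki 2012) proposed the estimator
$$\frac1n\log\frac{g^n_{XY}(x^n,y^n)}{g^n_X(x^n)\,g^n_Y(y^n)},$$
where each $g^n$ is a Bayesian mixture of histograms relative to a fixed supporting measure. Theorem 1 of that paper proves strong consistency under three conditions: the examples are i.i.d., they have a density with respect to the product of the supporting measures, and the differential entropies of the histograms converge. The proof shows that the estimator follows the normalized information density, which converges to the mutual information.

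The purpose of this paper is to keep only this last property as an assumption. It is known as *information stability* (Dobrushin 1959; Pinsker 1964), and says that a statistician who knows the distribution obtains the information rate from the log-likelihood ratio of dependence against independence (Section 2.3). We show that, for stationary ergodic sources, the distribution need not be known.

There are many results for narrower classes. For i.i.d. data, (Suzuki 2016) adapted the Bayesian estimator to independence testing, and (Gao et al. 2017) treated discrete-continuous mixtures. (Györfi et al. 2021) identified an optimal tree for densities with finite pairwise informations. (Ram and Ramdas 2026) studied sequential tests, whose optimal growth rate for the independence hypothesis is the mutual information.

For dependent data, (Jiao et al. 2013) used universal measures on finite alphabets. The closest results are those of (B. Ryabko 2009) and (Dębowski 2023), who estimate differential entropy rates of stationary ergodic sources. Three applications of their estimators give the information rate, provided that all three entropy rates are finite. Without densities, (D. Ryabko 2017) estimates a different measure of dependence. We know of no earlier estimator of the information rate that is consistent on the whole stable class.

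Our idea is to avoid subtracting entropies that may be infinite. We evaluate the joint Bayesian mixture on a short block of the data, and take as supporting measures the block frequencies in the whole sample (Section 3). For every stationary ergodic pair, with probability one, the estimator has lower limit at least the information rate and is eventually at most the positive part of the normalized information density. Consistency for stable pairs follows (Theorem 1, Section 4.1).

The stable class contains every ergodic pair in which *one* process has finite present-past information, however irregular the other may be (Section 4.2). It therefore contains all i.i.d. pairs and the classes of Ryabko and Dębowski for finite reference measures. A variant of the estimator eventually evaluates the mixture on all $n$ examples when they are i.i.d. (Section 4.3).

We then show that stability cannot be dropped, and that stability in the mean is not enough for strong consistency, whatever estimator is used (Theorem 2, Section 4.4). Section 5 returns to the Chow-Liu algorithm, and Section 6 lists the merits and limitations of the method.

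## 2 The Chow-Liu Algorithm and the Information Rate

### 2.1 Maximum Weight Forests

Suppose that each pair of vertices in $\{1,\dots,N\}$ has a nonnegative weight. Kruskal's algorithm scans the pairs of positive weight in decreasing order and keeps each pair that closes no loop. The resulting forest has maximum total weight.

For random variables whose joint law has finite divergence from the product of its marginals, the weights $I(X^{(i)};X^{(j)})$ give the forest approximation of smallest Kullback-Leibler divergence (Chow and Liu 1968). For processes, we use information per unit time as the weight.

### 2.2 The Information Rate

Throughout, a *pair* is a stationary ergodic process $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, with values in a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. We write $X_{a:b}=(X_a,\dots,X_b)$. Logarithms are natural, $x^+=\max(x,0)$, and $\log^+x=(\log x)^+$.

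Fix nested sequences $\{A_k\}_{k\ge1}$ and $\{B_k\}_{k\ge1}$ of finite partitions generating the σ-fields of $\mathcal X$ and $\mathcal Y$. Let $X^{[k]}_t$ and $Y^{[k]}_t$ be the cells containing $X_t$ and $Y_t$, and let $Z^{[k]}=(X^{[k]},Y^{[k]})$. With $h$ denoting entropy rate, put
$$I_k:=h(X^{[k]})+h(Y^{[k]})-h(Z^{[k]})=\lim_{m\to\infty}\frac1m I(X^{[k]}_{1:m};Y^{[k]}_{1:m}).$$
This sequence is nondecreasing. Its limit $I^*\in[0,\infty]$ is Dobrushin's *information rate*, which does not depend on the partitions (Gray and Kieffer 1980; Gray 2011). For i.i.d. pairs, $I^*=I(X_1;Y_1)$.

### 2.3 Information Stability

Let $P^m_X$, $P^m_Y$ and $P^m_{XY}$ be the laws of $X_{1:m}$, $Y_{1:m}$ and $Z_{1:m}$. The *information density* $i_m$ is the value of
$$\log\frac{dP^m_{XY}}{d(P^m_X\otimes P^m_Y)}$$
at $Z_{1:m}$, with $i_m=+\infty$ on the singular part. Thus $Ei_m=I(X_{1:m};Y_{1:m})$, and for measurable $f\ge0$,
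$$E\big[f(Z_{1:m})e^{-i_m};\,i_m<\infty\big]\le\int f\,d(P^m_X\otimes P^m_Y).\tag{1}$$
Taking $f=1$ gives $P(i_m<-u)\le e^{-u}$, and hence $Ei_m^+\le Ei_m+1$.

We call the pair *stable almost surely* or *stable in probability* if $i_m/m\to I^*$ in that sense. We call it *stable in the mean* if $Ei_m/m\to I^*$.

**Example 1.** A finite-valued pair is stable in all three senses, by the Shannon-McMillan-Breiman theorem. If $X=Y$ is an irrational rotation of the circle, then $I^*=0$ and $i_m=\infty$, so the pair is stable in none.

We repeatedly use the following consequence of Markov's inequality and the Borel-Cantelli lemma:
$$G_m\ge0,\quad EG_m\le1\quad\Longrightarrow\quad G_m\le m^2\ \text{ for all large $m$, almost surely.}\tag{2}$$

## 3 Universal Measure and Supporting Measure

In this section, $\xi$ is a stationary ergodic process with values in a finite set $A$.

### 3.1 The Universal Measure

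Let $q^{(r)}$ be the Bayesian mixture of Markov sources of order $r$, with the first $r$ symbols uniform and an independent uniform prior on each row of the transition matrix. Following (B. Ryabko 2009), put $q:=\sum_{r\ge0}2^{-r-1}q^{(r)}$.

Consider a word $u\in A^m$. A context that is followed by $l$ symbols, with counts $(c_a)$, contributes to $q^{(r)}(u)$ the factor
$$\binom{l+|A|-1}{|A|-1}^{-1}\frac{\prod_a c_a!}{l!}\ \ge\ (m+1)^{-(|A|-1)}\prod_a p(a)^{c_a},$$
where $p$ is any probability vector. Hence, for any transition matrix $p$ of order $r\le m$,
$$q^{(r)}(u)\ge |A|^{-r}(m+1)^{-|A|^r(|A|-1)}\prod_{t=r+1}^m p(u_t\mid u_{t-r:t-1}).$$

Take for $p$ the true conditional probabilities, apply the ergodic theorem, and let $r\to\infty$. This gives the first assertion of the following known result. The case $r=0$ gives the second, in which $\hat p(u)$ is the maximum likelihood of $u$ among i.i.d. sources.

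**Proposition 1.** With probability one, $\liminf_m\frac1m\log q(\xi_{1:m})\ge-h(\xi)$. Moreover, $q(u)\ge(m+1)^{-|A|}\hat p(u)$ for every $u\in A^m$.

### 3.2 Learning the Supporting Measure

Let
$$F_{m,M}(\xi):=\frac1M\,\#\{0\le t<M:\ \xi_{t+1:t+m}=\xi_{1:m}\}$$
be the frequency of the first block among the first $M$ blocks. It is at least $1/M$. We bound it in both directions by adapting the recurrence arguments of (Wyner and Ziv 1989), (Ornstein and Weiss 1993) and (Kontoyiannis 1998).

For the lower bound, let $p_\xi(u):=P(\xi_{1:m}=u)$, and condition on $\xi_{1:m}=u$, where $p_\xi(u)>0$. The gaps $\tau_1,\tau_2,\dots$ between successive occurrences of $u$ are then stationary, and Kac's lemma gives $E\tau_1=1/p_\xi(u)$ (Kac 1947).

If $u$ occurs exactly $j$ times among the first $M$ blocks, then $M\le\tau_1+\dots+\tau_j$. Consequently,
$$\sup_M\frac1{F_{m,M}(\xi)}\le\sup_j\frac{\tau_1+\dots+\tau_j}{j}.$$
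By the maximal ergodic inequality, the right side exceeds $c/p_\xi(u)$ with conditional probability at most $1/c$. Averaging over $u$ proves the following.

**Proposition 2.** For every $m\ge1$ and $c>0$,
$$P\Big(\inf_M F_{m,M}(\xi)<p_\xi(\xi_{1:m})/c\Big)\le 1/c .$$

For the upper bound, fix integers $1\le m_n\le n$ such that
$$m_n/\log\log n\to\infty,\qquad m_n/\log n\to0.\tag{3}$$
One choice is $m_n=\lceil\sqrt{\log(n+1)}\,\rceil$. Put $M_n:=n-m_n+1$ and
$$\hat\eta_n(\xi):=F_{m_n,M_n}(\xi),$$
which is a function of $\xi_{1:n}$.

For each value $m$ of the sequence, let $L_m$ be the largest $n$ with $m_n=m$. By (3), $\log\log L_m=o(m)$. Define
$$\nu_m(u):=\sum_{t=m}^{L_m-1}\frac{1}{t+1}\,\mathbf 1\{\xi_{t+1:t+m}=u\}.$$
Whenever $m_n=m$, separating the terms $t<m$ gives
$$\hat\eta_n(\xi)\le \frac m{M_n}+\nu_m(\xi_{1:m}).\tag{4}$$

The measure $\nu_m$ depends only on $\xi_{m+1:\infty}$ and has total mass at most $\log L_m$. Let $D_m$ be the conditional probability of the observed block $\xi_{1:m}$ given $\xi_{m+1:\infty}$. Then $E[\nu_m(\xi_{1:m})/D_m]\le\log L_m$. By (2), eventually
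$$\nu_m(\xi_{1:m})\le m^2(\log L_m)D_m .$$

The chain rule and the ergodic theorem give, almost surely,
$$-\frac1m\log D_m=\frac1m\sum_{t=1}^m-\log P(\xi_t\mid\xi_{t+1:\infty})\ \longrightarrow\ H(\xi_1\mid\xi_{2:\infty})=h(\xi).$$
Finally, $m_n^{-1}\log(m_n/M_n)\to-\infty$ by (3). Substituting these facts into (4), we obtain

**Proposition 3.** With probability one, $\limsup_n m_n^{-1}\log\hat\eta_n(\xi)\le-h(\xi)$.

## 4 Estimation of the Information Rate

### 4.1 The Estimator and Its Consistency

Let $q_k$ be the universal measure for the alphabet $A_k\times B_k$, and let $w_k:=\{k(k+1)\}^{-4}$. Writing $m=m_n$, define
$$\Lambda_n:=\sum_{k\ge1}w_k\,\frac{q_k(Z^{[k]}_{1:m})}{\hat\eta_n(X^{[k]})\,\hat\eta_n(Y^{[k]})},\qquad J_n:=\frac1m\log^+\frac{\Lambda_n}{m^6}.\tag{5}$$
The series converges because $\hat\eta_n\ge1/n$.

The quantity $\Lambda_n$ plays the role of $g_{XY}$ in (Suzuki 2012), with the empirical laws of the blocks as supporting measures. These laws already describe the marginals, so we do not divide by $g_Xg_Y$.

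We first bound $J_n$ from below. Keep only the $k$-th term of $\Lambda_n$. Proposition 1 for $Z^{[k]}$ and Proposition 3 for $X^{[k]}$ and $Y^{[k]}$ give
$$\liminf_nJ_n\ge-h(Z^{[k]})+h(X^{[k]})+h(Y^{[k]})=I_k$$
almost surely. Letting $k\to\infty$ gives $\liminf_nJ_n\ge I^*$.

For the upper bound, fix $m$ and $u\ge0$, and put
$$c:=m^2e^{u/3},\qquad c_k:=c\,k(k+1).$$
Let $p_k$ and $p'_k$ be the true probabilities of the observed blocks $X^{[k]}_{1:m}$ and $Y^{[k]}_{1:m}$. Consider the inequalities
$$\frac{q_k(Z^{[k]}_{1:m})}{p_kp'_k}\le c_ke^{i_m},\qquad \inf_MF_{m,M}(X^{[k]})\ge\frac{p_k}{c_k},\qquad \inf_MF_{m,M}(Y^{[k]})\ge\frac{p'_k}{c_k}.$$
The ratio in the first has integral at most one under $P^m_X\otimes P^m_Y$. By (1) and Markov's inequality, the first therefore fails with probability at most $1/c_k$. The same bound holds for each of the other two by Proposition 2.

Outside an event of probability at most $\sum_k3/c_k=3/c$, all three hold for all $k$. In that case, for every $n$ with $m_n=m$,
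$$\Lambda_n\le e^{i_m}\sum_kw_kc_k^3=c^3e^{i_m}=m^6e^{i_m+u},$$
and so $mJ_n\le i_m^++u$. Taking $u=0$ and applying the Borel-Cantelli lemma, we find that $J_n\le i^+_{m_n}/m_n$ for all large $n$, almost surely.

The two bounds give convergence of $J_n$ almost surely, or in probability, whenever $i_m/m\to I^*$ in that sense. For convergence in the mean, integrate the tail bound over $u$:
$$EJ_n\le\frac{Ei_m+1+9m^{-2}}{m},\qquad m=m_n .$$
If $Ei_m/m\to I^*<\infty$, then $\limsup_n EJ_n\le I^*$. Also $E(I^*-J_n)^+\to0$ by the lower bound and bounded convergence. Hence $E|J_n-I^*|\to0$. We have proved our main result.

**Theorem 1.** For every stationary ergodic pair with values in standard Borel spaces, the estimator (5) has the following properties.

1. $\liminf_nJ_n\ge I^*$ with probability one.
2. For every $m\ge1$ and $u\ge0$,
$$P\big(mJ_n>i_m^++u\ \text{ for some $n$ with }m_n=m\big)\le3m^{-2}e^{-u/3}.$$
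In particular, with probability one, $J_n\le i^+_{m_n}/m_n$ for all large $n$.
3. If the pair is stable almost surely, then $J_n\to I^*$ almost surely. If it is stable in probability, then $J_n\to I^*$ in probability. If it is stable in the mean and $I^*<\infty$, then $E|J_n-I^*|\to0$.

If $I^*=\infty$, part 1 alone gives strong consistency. If the processes $X$ and $Y$ are independent, then $i_m=0$, so $J_n$ is eventually *exactly* zero.

### 4.2 A Class of Stable Pairs

We now check that Theorem 1 covers the earlier settings. The sufficient condition below belongs to the classical theory (Pinsker 1964; Gray and Kieffer 1980; Barron 1985). We include a proof by the sandwich method of (Algoet and Cover 1988).

Every pair satisfies $\liminf_m i_m/m\ge I^*$ almost surely. To see this, apply Theorem 1 with a sequence $m_n$ taking all large values, and note that $i_m\ge-2\log m$ eventually, by (1) and (2). Only the upper limit is therefore at issue.

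Put
$$a:=I(X_1;X_{-\infty:0},Y_{-\infty:\infty}),\qquad b:=I(X_1;X_{-\infty:0}),$$
and assume $b<\infty$. For finite-valued jointly stationary processes, Pinsker's formula (see Glasner 2003) states that
$$h(\xi,\zeta)=h(\zeta)+H(\xi_1\mid\xi_{-\infty:0},\zeta_{-\infty:\infty}).$$
It gives $I_k=a_k-b_k$, where $a_k,b_k$ are defined like $a,b$ from the quantized processes. Mutual information is continuous along increasing σ-fields, so $I^*=a-b$. We may thus assume $a<\infty$.

Let $\mu$ be the law of $X_1$. The conditional law of $X_t$ given $(X_{-\infty:t-1},Y_{-\infty:\infty})$ has a $\mu$-density. Denote its value at $X_t$ by $\phi_t$. For fixed $r$, define $\psi_t$ in the same way by conditioning only on $X_{t-r:t-1}$. Then
$$E\log\phi_t=a,\qquad E\log\psi_t=I(X_1;X_{1-r:0}),$$
and the latter increases to $b$ as $r\to\infty$.

Given $(X_{-\infty:0},Y_{-\infty:\infty})$, the block $X_{1:m}$ has a $\mu^m$-density with observed value $\Phi_m=\prod_{t=1}^m\phi_t$. It therefore also has a density given $Y_{1:m}$, and an unconditional density. If their observed values are $\pi_m$ and $\rho_m$, then $i_m=\log(\pi_m/\rho_m)$.

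The product $\Psi_m=\prod_{t=r+1}^m\psi_t$ is also the observed value of a probability density with respect to $\mu^m$. Since densities integrate to one,
$$E[\pi_m/\Phi_m]\le1,\qquad E[\Psi_m/\rho_m]\le1 .$$
By (2), eventually $i_m\le\log\Phi_m-\log\Psi_m+4\log m$. The ergodic theorem gives
$$\limsup_m i_m/m\le a-I(X_1;X_{1-r:0}).$$
Letting $r\to\infty$, and using the symmetry between $X$ and $Y$, we obtain

**Proposition 4.** If $I(X_1;X_{-\infty:0})<\infty$ or $I(Y_1;Y_{-\infty:0})<\infty$, then the pair is stable almost surely. Consequently, $J_n\to I^*$ with probability one.

**Example 2.** The condition holds, with no further restriction on $Y$, in each of the following cases.

- $X$ is i.i.d., with any law.
- $X$ is countable-valued with $H(X_1)<\infty$.
- $X$ is real Gaussian with positive one-step prediction error.
- $X$ has finite differential entropy rate relative to a probability measure $\eta$. Here $b$ is at most the expected divergence from $\eta$ of the conditional law of $X_1$ given the past.

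**Example 3.** Take a stable pair $(X,Y)$ and processes $X',Y'$ such that $(X,Y)$, $X'$ and $Y'$ are mutually independent and jointly stationary ergodic. The pair $((X,X'),(Y,Y'))$ has the same $i_m$ and $I^*$, so it is stable. If $X'$ and $Y'$ are nonatomic deterministic dynamical systems, both present-past informations are infinite. Theorem 1 still applies.

### 4.3 Independent Examples

For i.i.d. data we can evaluate the mixture on all $n$ examples. We detect this case by comparing a universal measure with the maximum likelihood, as in (B. Ryabko and Astola 2006). Define
$$S_n:=\sum_kw_k\frac{q_k(Z^{[k]}_{1:n})}{\hat p(Z^{[k]}_{1:n})},\qquad \Lambda^0_n:=\sum_kw_k\frac{q_k(Z^{[k]}_{1:n})}{\hat p(X^{[k]}_{1:n})\,\hat p(Y^{[k]}_{1:n})},$$
and
$$J^*_n:=\begin{cases}n^{-1}\log^+(\Lambda_n^0/n^2),&S_n\le n^2,\\ J_n,&S_n>n^2.\end{cases}$$

If $Z$ is not i.i.d., then some $Z^{[k]}$ is not i.i.d., so $h(Z^{[k]})<H(Z^{[k]}_1)$. Since $n^{-1}\log\hat p(Z^{[k]}_{1:n})\to-H(Z^{[k]}_1)$, Proposition 1 shows that $S_n$ grows exponentially. Thus $J_n^*=J_n$ eventually.

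If $Z$ is i.i.d., each $\hat p$ is at least the true probability. Hence $ES_n\le1$, and $E[\Lambda_n^0e^{-i_n}]\le1$ by (1). By (2), eventually $S_n\le n^2$ and $\Lambda^0_n\le n^2e^{i_n}$.

Let $\hat I_k$ be the empirical mutual information on $A_k\times B_k$. Bounding each term of $\Lambda_n^0$ from below by Proposition 1, we have, for all large $n$,
$$\sup_k\Big\{\hat I_k-\frac{(|A_k||B_k|+2)\log(n+1)-\log w_k}{n}\Big\}\le J^*_n\le\frac{i_n^+}{n}.\tag{6}$$
Here $\hat I_k\to I_k$ for each $k$, and $i_n/n\to I^*$ by Proposition 4. Combining the two cases gives

**Corollary 1.** The estimator $J_n^*$ converges to $I^*$ almost surely, or in probability, for every pair that is stable in that sense. With probability one, it is eventually zero if $X$ and $Y$ are independent. For every i.i.d. pair, with probability one, (6) holds eventually and $J_n^*\to I(X_1;Y_1)\in[0,\infty]$.

### 4.4 Limits for Arbitrary Estimators

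Let $T_n$ be any measurable function of $n$ examples in $[0,1]^2$. Assume that $T_n\to I^*$ in probability for every pair that is stable both almost surely and in the mean. We construct pairs on which it fails.

Defeating a procedure at successive sample sizes is a familiar method in ergodic statistics (Adams and Nobel 1998; Yao 2026). Here we must also control the information density at every block length.

**Bits with few words.** For $d\ge1$ and irrational $\alpha$, consider the map of (Furstenberg 1961) on the $d$-dimensional torus:
$$(\theta_1,\dots,\theta_d)\mapsto(\theta_1+\alpha,\ \theta_2+\theta_1,\ \dots,\ \theta_d+\theta_{d-1}).$$
Start it from Haar measure. After $t\ge0$ steps its last coordinate is
$$\gamma_t=\sum_{j=0}^{d-1}\binom tj\theta_{d-j}+\binom td\alpha\pmod 1 .$$
Let $\beta(d,\alpha)$ be the stationary binary process recording whether this coordinate lies in $[1/2,1)$. It has three properties.

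First, any $d$ consecutive bits are independent and fair, because the equations for $\gamma_0,\dots,\gamma_{d-1}$ are triangular with unit diagonal.

Second, it has only polynomially many words of length $m$ with positive probability. Indeed, the conditions $2\gamma_t\in\mathbb Z$ for $0\le t<m$ define $O(m^d)$ hyperplanes in the unit cube. They cut it into $O(m^{d^2})$ regions, on each of which the word is constant. In particular, the entropy rate is zero.

Third, countably many independent processes of this kind are jointly ergodic if their parameters $\alpha$, together with $1$, are rationally independent. It suffices to check finite products, which are affine maps of a torus with unipotent linear part. The moduli of the Fourier coefficients of an invariant $L^2$ function are constant along the dual orbits. These orbits are infinite unless the frequency involves only the first coordinates of the factors. Rational independence excludes the remaining nonzero frequencies.

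Fix such rationally independent numbers $\alpha_1,\alpha'_1,\alpha_2,\alpha'_2,\dots$.

**Layers.** Our pairs have the form
$$X_t=\sum_{s\ge1}2^{-s}U^s_t,\qquad Y_t=\sum_{s\ge1}2^{-s}V^s_t,$$
with mutually independent binary layers $(U^s,V^s)$. Each bit is fair, so the digits are almost surely determined by $X_t$ and $Y_t$. We use dyadic partitions, for which $I_k$ is the sum of the rates of the first $k$ layers. Layer $s$ is of one of three types, and the ingredients of each layer are independent.

- *Blank.* The processes $U,V$ are independent fair i.i.d. sequences. The rate is zero.
- *True, with parameter $d$.* The process $U$ is fair i.i.d., $K=\beta(d,\alpha_s)$, and $V=U\oplus K$. Since $V$ is fair i.i.d. and $h(U,V)=\log2$, the rate is $\log2$.
- *Imitation, with parameters $d\le n$ and $0<p\le1$.* Let $U=\beta(n,\alpha'_s)$ and $K=\beta(d,\alpha_s)$, and let $R$ be fair i.i.d. Let $W$ be the stationary chain that is redrawn from Bernoulli$(p)$ with probability $1/(2n)$ at each step, and otherwise stays unchanged. Put $V_t=U_t\oplus K_t$ if $W_t=1$, and $V_t=R_t$ otherwise. Since $h(U)=0$, the rate is zero.

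All pairs built in this way are ergodic, being factors of the product of an ergodic system and a mixing one. An imitation layer has the following properties.

(i) On a block of length at most $d$, it has the blank law. This holds conditionally on $W$, because the blocks of $U,K,R$ are independent and uniform.

(ii) The event $\{W_1=\dots=W_n=1\}$ has probability at least $p/2$. Given this event, the first $n$ examples have the law of the true layer with parameter $d$.

(iii) For every $m$,
$$I(U_{1:m};V_{1:m})\le I(U_{1:m};V_{1:m}\mid W,K)\le pm\log2,$$
because, given $W$ and $K$, the sequence $V$ reveals only the bits $U_t$ with $W_t=1$.

**Choice of parameters.** Fix $p_s\in(0,1]$ for $s\ge1$, and put $n_0=0$. Suppose that imitation layers $1,\dots,s-1$ have been chosen. Take $d_s>n_{s-1}$ so large that $(U^1,\dots,U^{s-1})$ has at most $e^{m/s}$ words of length $m$, for every $m\ge d_s$.

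Let $Q_s$ be the law with these $s-1$ layers, then a true layer with parameter $d_s$, and then blank layers. Its rate is $\log2$. Blank layers contribute nothing to $i_m$, so $Q_s$ is stable in all three senses by Example 1. We can therefore choose $n_s\ge d_s$ such that
$$Q_s(T_{n_s}<\log2-1/s)\le2^{-s}.$$
Make layer $s$ an imitation with parameters $(d_s,n_s,p_s)$, and continue.

**The final pair.** Every layer has rate zero, so $I^*=0$. If $d_s\le m\le d_{s+1}$, all layers after the $s$-th are blank on $1{:}m$ by (i). Thus $Z_{1:m}$ has a bounded Lebesgue density. By independence of the layers and (iii),
$$\frac{Ei_m}{m}\le\frac1s+p_s\log2,\qquad\frac{Ei_{d_s}}{d_s}\le\frac1s,\tag{7}$$
where the second bound also uses (i) for layer $s$.

For the same $m$, the density $i_m$ is at most minus the log-probability of the observed word of $(U^1,\dots,U^s)$. There are at most $e^{m/s}2^m$ such words, so
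$$P(i_m>m/s+m\log2+2\log m)\le m^{-2}.$$
It follows that $\limsup_m i_m/m\le\log2$ almost surely.

Let $G_s$ be the event in (ii) for layer $s$. Given $G_s$, the sample $Z_{1:n_s}$ has the same law as under $Q_s$, by (i), (ii) and $d_{s+1}>n_s$. Hence
$$P\big(G_s\cap\{T_{n_s}<\log2-1/s\}\big)\le2^{-s}.$$
With probability one, for all large $s$, the event $G_s$ therefore implies $T_{n_s}\ge\log2-1/s$.

If $p_s=1$ for all $s$, every $G_s$ occurs. If $p_s=1/s$, the events $G_s$ are independent with divergent total probability, so infinitely many occur. These two choices, together with (7), prove

**Theorem 2.** Suppose that an estimator $T_n$ on $[0,1]^2$ is consistent in probability for every pair that is stable both almost surely and in the mean. Then there are two stationary ergodic pairs, each with bounded finite-dimensional densities, $I^*=0$, and $\limsup_m i_m/m\le\log2$ almost surely, with the following properties.

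1. For the first, $\liminf_sT_{n_s}\ge\log2$ almost surely along a deterministic sequence $n_s\to\infty$, although $\liminf_m Ei_m/m=0$.
2. For the second, $\limsup_nT_n\ge\log2$ almost surely, although $Ei_m/m\to0$.

Thus no estimator is consistent in probability for all ergodic pairs, and none is strongly consistent for all pairs that are stable in the mean. On these pairs, $T_n$ also reaches the upper limit of $i_m/m$, which is the bound that Theorem 1 guarantees for $J_n$.

The logarithmic limit on the block length in (3) also has a reason. Suppose that $T_n\to\log2$ in probability when $X=Y$ is a fair i.i.d. binary sequence. Draw a uniform binary word of length $n$, repeat it periodically, and let $X=Y$ be this sequence with a uniform phase.

Averaged over the word, $X_{1:n}$ is fair i.i.d. Some fixed word therefore makes $P(T_n>\frac12\log2)$ at least as large as in the i.i.d. case. For that word the pair is stationary ergodic, and every block that occurs has probability at least $1/n$. We conclude:

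**Proposition 5.** For such an estimator, there are stationary ergodic binary pairs with laws $P_n$ such that $i_m\le\log n$ for all $m$ under $P_n$, while $P_n(T_n>\frac12\log2)\to1$. In particular, it cannot satisfy part 2 of Theorem 1 for all pairs if $m_n/\log n\to\infty$.

## 5 The Chow-Liu Algorithm for Stationary Ergodic Sources

Let $(X^{(1)},\dots,X^{(N)})$ be a stationary ergodic process with standard Borel coordinates. Write $I^*(i,j)$ for the pairwise rates. We compute $J_n^*$ for each pair of coordinates and run Kruskal's algorithm with these weights, obtaining a forest $E_n$.

Suppose that all pairs are stable almost surely and have finite rates. By Corollary 1, the estimated weight of each forest converges to its true weight. There are finitely many forests, so eventually every maximizer of the estimated weight maximizes the true weight. Independent pairs eventually have estimated weight zero and are never selected.

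For i.i.d. examples, a pair has rate zero exactly when it is independent. Eventually, $E_n$ then contains only edges of positive rate. The positive edges of any maximizer form a spanning forest of the graph of dependent pairs, and all such spanning forests have the same size. We obtain

**Theorem 3.** Suppose that every pair of coordinates is stable almost surely and has finite rate. With probability one, for all large $n$, the forest $E_n$ maximizes $\sum_{\{i,j\}\in E}I^*(i,j)$ and has no edge between independent processes. If the examples are i.i.d., it also has the fewest edges among all maximizers.

Ties among the rates are allowed. By Proposition 4, the stability assumption holds if all but at most one of the coordinates have finite present-past information.

## 6 Concluding Remarks

We have constructed a Bayesian estimator $J_n$ of the information rate of stationary ergodic pairs with the following properties:

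1. consistent: it converges to the rate for every information stable pair, in the corresponding mode (with a finite rate for convergence in the mean);
2. general: it needs no density, prescribed supporting measure, finite entropy, Markov order or mixing condition;
3. conservative: it eventually stays below the positive part of the normalized information density, and is eventually zero for independent processes; and
4. sharp: in the sense of Theorem 2, no estimator can dispense with stability or obtain strong consistency from stability in the mean.

These results concern a modification of the estimator of (Suzuki 2012). We do not claim that the original formula is consistent in this generality, or that $E_n$ minimizes a description length at each finite $n$.

For dependent data, the mixture is evaluated on a block of length $o(\log n)$, and we give no rate of convergence. Future work includes finding faster estimators for particular dependent sources that keep the guarantee of Theorem 1, as Section 4.3 does for the almost sure and in-probability guarantees with i.i.d. sources.
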